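# The Width of Shared Recovery: Sharp Bounds for Directional Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional linear separability measure (D-LSM) is based on the number of competing samples that a halfspace must admit in order to retain a whole target class. We ask how wide a shared representation must be to remove \(r\) such samples for every class simultaneously. For finite data in \(\mathbb R^d\), one injective affine map followed by GELU or SiLU achieves this at width \((r+1)d+2r\). The width does not depend on the number of samples or classes. The layer uses no labels, preserves all earlier exclusions, and needs no geometric hypothesis. Our main theorem shows that, for \(d\ge2\), no fixed architecture achieves the same guarantee with final width below \((r+1)d+r\). This holds at any depth, with unbounded weights chosen after seeing the data, and with residual connections, normalization, and attention. Each recovered sample therefore costs one further copy of the input dimension, although the relevant set system has VC dimension only \(O(d+r)\). ReLU behaves differently: one stage needs width \(\Theta(Kr)\) for \(K\) classes, and no fixed ReLU network guarantees even one recovery per class. The lower bound rests on a structure theorem for limits of networks whose weights may diverge.

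## 1 Introduction

A classifier serves all of its classes through one hidden representation. A nonlinear layer that helps one class must therefore avoid harming the others. How much improvement can a layer of a given width guarantee to all classes at once, and can depth substitute for width?

Wei, Qi, Yang, and Shen (2026) introduced a measure that makes this question precise. For a finite target class \(A\) and competing class \(B\), they define

\[
m(A,B):=\min_{H\supseteq A}|B\cap H|,\qquad s(A,B):=1-\frac{m(A,B)}{|A|},
\]

where \(H\) ranges over closed affine halfspaces. The count \(m\) is the *intrusion*, and \(s\) is the D-LSM. They show that injective affine maps leave \(s\) unchanged. They also show that a subsequent activation can *recover*, or newly exclude, competitors that lie in a suitable affine tube.

Their multiclass construction assumes such a tube for each class and gives each class its own coordinates, so its width is at least \(3K\). They leave open the tradeoff between width and recovery, the extent to which classes can share coordinates, and the effect of composing stages.

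We answer these questions in the worst case. Let \(h^\star(d,r)\) be the least final width of an architecture that can, on every finite dataset in \(\mathbb R^d\), lower the intrusion of every class by \(r\) or to zero. For \(d\ge2\), we prove

\[
(r+1)d+r\;\le\;h^\star(d,r)\;\le\;(r+1)d+2r. \tag{1}
\]

The two sides differ by a factor smaller than \(1+1/d\).

One might expect an additive answer. Keeping every halfspace costs \(d\) coordinates, and isolating any \(r\) samples costs \(2r\) coordinates on a moment curve. Equation (1) shows that the costs multiply when a single readout must do both.

Our contributions are:

- **Recovery with fully shared coordinates.** One GELU or SiLU stage attains the upper bound in (1), for any number of classes and any prescribed sets of at most \(r\) competitors.
- **A matching bound for every architecture.** The lower bound in (1) holds regardless of depth, earlier widths, and weight magnitudes. A single smooth stage is thus asymptotically optimal.
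- **A separation between ReLU and smooth gates.** The required width of a ReLU stage grows linearly with the number of classes. No fixed depth removes the dependence on that number.

## 2 Related Work

**Nonlinear transformations and separability.** Constructed and random ReLU layers can separate two classes completely (An et al., 2015; Dirksen et al., 2022; Liu and Yang, 2026). Memorization results fit \(N\) samples in general or generic position with \(O(\lceil N/d\rceil)\) neurons (Baum, 1988; Bubeck et al., 2020; Madden and Thrampoulidis, 2023). The closest work is Wei et al. (2026), whose notions of preservation and recovery we adopt. A single tube of theirs can recover many samples when the geometry permits. We determine what can be guaranteed without that hypothesis.

**Neighborly embeddings.** Cyclic polytopes make every set of \(r\) samples separable in dimension \(2r\) (Gale, 1963), a fact used in multi-label output layers (Grivas et al., 2024). Leroux and Rademacher (2021) obtain the additive dimension \(2r+d-1\) for embeddings of \(\mathbb R^d\) that are \(r\)-neighborly on generic finite sets. Embeddings that are neighborly on a whole manifold are studied by Kalai and Wigderson (2008). There, each tangency imposes \(d+1\) linear conditions, and the last step of our proof uses this classical count. It does not apply directly to networks, which are chosen after the finite sample and can evade it.

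**Sign-rank and output bottlenecks.** The rank of the last layer limits which outputs a model can express (Yang et al., 2018). For signs, the relevant quantity is sign-rank (Alon et al., 1985; Forster, 2002), which can increase under intersection (Bun et al., 2019). Hatami et al. (2022) discuss the limits of the standard lower-bound methods. We study a halfspace intersected with the complement of \(r\) points. Our lower bound concerns representations drawn from a fixed architecture, and is not a bound on unrestricted sign-rank.

**Tame geometry of networks.** Sontag (1997) used o-minimality to bound memorization by the number of parameters. Here the number of parameters is arbitrary, and only the final width is constrained. Our main tools are the theorem of Marker and Steinhorn (1994) and a local version of the notion of a valuation basis. Our construction uses the dominant-monomial principle familiar from patchworking (Viro, 2001).

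## 3 Shared Recovery: Constructions and Limits

We first define the guarantee. We then give the construction, the lower bound, and the comparison with ReLU.

### 3.1 Patterns and Guaranteed Gain

A *dataset* consists of \(K\ge2\) pairwise disjoint, nonempty, finite sets \(A_1,\dots,A_K\subset\mathbb R^d\). Write \(X:=\bigcup_kA_k\) and \(B_k:=X\setminus A_k\). Samples are counted with multiplicity after a transformation.

**Definition 3.1 (Pattern).** An *\(r\)-pattern* on a finite set \(X\) is a set
\[
P=\{x\in X:\ell(x)>0\}\setminus R,
\]
where \(\ell\) is affine and \(|R|\le r\). A map \(F:X\to\mathbb R^h\) *realizes* \(P\) if some affine function of \(F\) is positive on \(P\) and negative on \(X\setminus P\).

Realizing \(P\) preserves every exclusion made by \(\ell\) and recovers the samples in \(R\).

**Definition 3.2 (Architecture and guaranteed gain).** An *architecture* of final width \(h\) is a family \(F_\theta:\mathbb R^d\to\mathbb R^h\), \(\theta\in\mathbb R^p\), such that \((\theta,x)\mapsto F_\theta(x)\) is definable in the Pfaffian closure of the real field. It *guarantees gain \(r\)* if, for every dataset, some \(\theta\) satisfies
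\[
m\bigl(F_\theta(A_k),F_\theta(B_k)\bigr)\le\max\{0,\,m(A_k,B_k)-r\}\qquad\text{for all }k. \tag{2}
\]

Definability holds for every finite computation built from arithmetic, comparisons, roots, \(\exp\), \(\log\), and the Gaussian distribution function. It covers ReLU, GELU, SiLU, residual connections, normalization, and attention over a fixed number of tokens. In terms of D-LSM, (2) reads
\[
s\bigl(F_\theta(A_k),F_\theta(B_k)\bigr)\ge\min\Bigl\{1,\;s(A_k,B_k)+\frac r{|A_k|}\Bigr\}.
\]

The architecture is fixed first, the dataset second, and the weights last. Some restriction of this kind is necessary, because an unrestricted map can send each class to its own point on a circle.

### 3.2 Recovery by One Smooth Stage

**Theorem 3.3 (Shared Recovery).** Let \(\rho\) be GELU or SiLU, let \(r\ge0\), and let \(X\subset\mathbb R^d\) be finite. There is an injective affine map
\[
T:\mathbb R^d\to\mathbb R^{(r+1)d+2r}
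\]
such that \(\rho\circ T\) realizes every \(r\)-pattern on \(X\). In particular, one stage of this width guarantees gain \(r\).

The construction orders the samples along a generic direction. The \(r\) samples to be recovered cut this order into \(r+1\) intervals. On each interval, a different exponentially weighted copy of the input dominates the readout. The proof is in Appendix B.

When there are few classes, a smaller layer suffices.

**Proposition 3.4 (Few classes).** For every dataset with \(K\) classes, a GELU or SiLU stage of width \(K+2r\) achieves (2).

### 3.3 A Lower Bound for Every Architecture

**Theorem 3.5 (Necessary Width).** Let \(d\ge2\) and \(r\ge0\). Every architecture that guarantees gain \(r\) has final width
\[
h\ge(r+1)d+r.
\]
More precisely, every narrower architecture has a dataset on which each choice of weights leaves some class of input intrusion at most \(r\) nonseparable.

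Shattering arguments cannot prove this. The number of \(r\)-patterns on a set is at most the number of its halfspace subsets times the number of its subsets of size at most \(r\). The VC dimension of \(r\)-patterns is therefore \(O(d+r)\).

The proof has three steps.

1. A counting argument converts the multiclass guarantee into a single representation that realizes all patterns from an open family of halfspaces. Compactness gives a limit representation with values in an ordered field that may contain infinite elements (Appendix C).
2. On some ball, the limit splits into groups of real analytic functions. Each group has its own scale, and the ratio of two scales varies by infinite factors. No dimension is lost in this splitting (Appendix D).
3. Each recovered sample forces either a change of the dominant group or a double zero within that group. Either event costs \(d+1\) dimensions (Appendix E).

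Diverging weights cannot be ignored in this argument, since the construction in Theorem 3.3 uses them.

### 3.4 ReLU Cannot Share Recovery Coordinates

**Theorem 3.6 (ReLU Recovery).** Let \(d\ge2\), \(r\ge1\), and \(K\ge2\).

1. The least width at which one ReLU stage achieves (2) on every dataset with \(K\) classes lies between \((K-1)r/2\) and \(K(3r+1)\).
2. No ReLU network of fixed depth and layer widths guarantees gain \(1\).

The proof is in Appendix F. The certificates of Wei et al. (2026) treat ReLU, GELU, and SiLU in a common framework. Theorems 3.3 and 3.6 show that their worst-case multiclass widths differ by an unbounded factor.

**Connection to neural networks.** Consider a fully connected GELU or SiLU stage with integer expansion factor \(\kappa\ge2\), so that \(h=\kappa d\). Suppose \(d\ge\max\{2,2\kappa-4\}\). By Theorems 3.3 and 3.5, the largest gain it guarantees is exactly \(\kappa-2\). Fourfold expansion thus guarantees exactly two recoveries per class when \(d\ge4\). A model of final width at most \(2d\) cannot guarantee even one, whatever its depth.

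## 4 Conclusion

Guaranteeing \(r\) recoveries for every class requires an \((r+1)\)-fold expansion of the input dimension, plus between \(r\) and \(2r\) coordinates. One GELU or SiLU stage achieves this for any number of classes. Additional depth can save at most \(r\) coordinates, and fixed ReLU networks cannot give the guarantee at all. The D-LSM intrusion count therefore measures, in the worst case, the expansion that a shared representation needs for complete separation.

## References

- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- S. An, F. Boussaid, M. Bennamoun. How can deep rectifier networks achieve linear separability and preserve distances? *ICML*, 2015.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4, 1988.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
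- M. Bun, N. Mande, J. Thaler. Sign-rank can increase under intersection. *ICALP*, 2019.
- S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk. The separation capacity of random neural networks. *JMLR* 23, 2022.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.
- A. Grivas, A. Vergari, A. Lopez. Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. *AAAI*, 2024.
- H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao. Lower bound methods for sign-rank and their limitations. *APPROX/RANDOM*, 2022.
- G. Kalai, A. Wigderson. Neighborly embedded manifolds. *Discrete Comput. Geom.* 40, 2008.
- M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.
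- B. Leroux, L. Rademacher. Algebraic \(k\)-sets and generally neighborly embeddings. arXiv:1912.03875, version of 2021.
- J.-M. Lion, P. Speissegger. Analytic stratification in the Pfaffian closure of an o-minimal structure. *Duke Math. J.* 103, 2000.
- Y. Liu, J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
- L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.
- D. Marker, C. Steinhorn. Definable types in o-minimal theories. *J. Symbolic Logic* 59, 1994.
- E. Sontag. Shattering all sets of \(k\) points in "general position" requires \((k-1)/2\) parameters. *Neural Computation* 9, 1997.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- O. Viro. Dequantization of real algebraic geometry on logarithmic paper. *European Congress of Mathematics*, 2001.
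- Y. Wei, X. Qi, S. Yang, F. Shen. Directional linear separability of neural representations: geometry and transformations. arXiv:2606.08721, 2026.
- Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

## A Limitations and Future Directions

**Worst-case guarantees.** The results concern expressivity on finite samples, and we report no experiments. The construction uses large weights and gives no margin bound. The lower bound shows that some class fails, and we have no effective bound on the size of the hard dataset. Favorable data can admit much larger gains.

**Remaining gaps.** The bounds in (1) differ by \(r\). For smooth gates and a prescribed number of classes, we do not know whether \(\min\{K,(r+1)d\}+2r\) has the optimal order. It also remains open whether \(r\)-patterns have unrestricted sign-rank \(\Omega(rd)\).

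## B Constructions with Smooth Gates

### B.1 Exponential Features

On a finite set \(X\), realizing a finite list of patterns is an open condition on the feature values. The condition is also unchanged by invertible affine changes of the feature coordinates.

For every real \(u\), as \(n\to\infty\),
\[
\frac{\operatorname{SiLU}(-n+u)}{\operatorname{SiLU}(-n)}\to e^u,
\qquad
\frac{\operatorname{GELU}(-n+u/n)}{\operatorname{GELU}(-n)}\to e^u. \tag{3}
\]
The first limit is immediate. The second follows from the Gaussian tail estimate \(\Phi(-a)\sim e^{-a^2/2}/(a\sqrt{2\pi})\).

Consequently, if the features \(e^{v_1^\top x},\dots,e^{v_h^\top x}\) realize a list of patterns on \(X\), then so does a GELU or SiLU stage of width \(h\). Its weight vectors are a common positive multiple of \(v_1,\dots,v_h\).

### B.2 Proof of Shared Recovery

Choose \(w\) so that \(t(x):=w^\top x\) is injective on \(X\). For \(\lambda>0\), consider the \((r+1)d+2r\) features
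\[
e^{j\lambda t(x)}\quad(1\le j\le2r),\qquad
x_i\,e^{2j\lambda t(x)}\quad(1\le i\le d,\ 0\le j\le r). \tag{4}
\]

Fix a pattern given by \(\ell\) and \(R\). After a small shift of \(\ell\), we may assume that it has no zero on \(X\). Write \(R\cap X=\{z_1,\dots,z_q\}\), where \(q\le r\) and \(t(z_1)<\dots<t(z_q)\). Define
\[
E_i:=e^{\lambda(t-t(z_i))},\qquad Q_0:=1,\qquad Q_{2i-1}:=Q_{2i-2}E_i,\qquad Q_{2i}:=Q_{2i-1}E_i.
\]
Each \(Q_j\) is a positive multiple of \(e^{j\lambda t}\). Choose \(M>2\max_X|\ell|\). Then
\[
f:=\ell\sum_{i=0}^{q}Q_{2i}-M\sum_{i=1}^{q}Q_{2i-1}
\]
is an affine function of the features (4). Let \(\lambda\to\infty\).

- Suppose \(x\in X\setminus R\), and exactly \(i\) of the values \(t(z_j)\) lie below \(t(x)\). Then \(E_j(x)\to\infty\) for \(j\le i\), and \(E_j(x)\to0\) for \(j>i\). Hence \(f(x)/Q_{2i}(x)\to\ell(x)\).
- At \(x=z_i\), the terms \(Q_{2i-2},Q_{2i-1},Q_{2i}\) are equal and dominate the others. Hence \(f(z_i)/Q_{2i}(z_i)\to2\ell(z_i)-M<0\).

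There are finitely many patterns on \(X\), so one large \(\lambda\) serves all of them.

Now replace \(x_ie^{2j\lambda t}\) by \((e^{2j\lambda t+\varepsilon x_i}-e^{2j\lambda t})/\varepsilon\), with \(\varepsilon>0\) small. By openness, all patterns are still realized. After an invertible affine change of features, all \((r+1)d+2r\) features are exponentials of linear forms. These forms include \(\varepsilon x_1,\dots,\varepsilon x_d\). Appendix B.1 therefore gives the required stage, with an injective affine map.

To obtain (2), take an optimal halfspace \(H_k\) for class \(k\). Let \(R_k\) consist of \(\min\{r,m(A_k,B_k)\}\) competitors in \(H_k\). Then \((X\cap H_k)\setminus R_k\) is an \(r\)-pattern containing \(A_k\), and it is realized. ∎

### B.3 Proof of the Bound for Few Classes

Keep \(t\), \(H_k\), and \(R_k\) as above. Choose an affine \(\ell_k\) that is positive on \(X\cap H_k\) and negative on \(X\setminus H_k\). Set
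\[
f_k:=\prod_{z\in R_k}\bigl(e^{t}-e^{t(z)}\bigr)^2-\delta-e^{-\lambda\ell_k}.
\]
For small \(\delta>0\) and then large \(\lambda\), this function is positive on \((X\cap H_k)\setminus R_k\) and negative on the rest of \(X\). All the \(f_k\) are affine in the \(K+2r\) exponentials \(e^{t},\dots,e^{2rt},e^{-\lambda\ell_1},\dots,e^{-\lambda\ell_K}\). Apply Appendix B.1. ∎

## C From Multiclass Recovery to a Limit Representation

### C.1 Technical Conventions

Let \(\mathcal R\) be the Pfaffian closure of the real field. "Definable" means definable in \(\mathcal R\) with real parameters, unless another structure is named. A *ball* is a nonempty open ball of real points. We use three published facts.

**(F1)** The structure \(\mathcal R\) is o-minimal and has analytic cell decomposition (Speissegger, 1999; Lion and Speissegger, 2000). In particular, a definable set has finitely many connected components, and it is nowhere dense if it has empty interior. A definable real function on a ball is analytic on a smaller ball. See van den Dries (1998) for background.

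**(F2)** A definable family of sets has finite VC dimension (Laskowski, 1992). By Sauer's lemma, it has at most \((N+1)^v\) traces on any \(N\) points, where \(v\) depends only on the family.

**(F3)** If \(\mathbb F\) is an elementary extension of \(\mathcal R\) and \(S\subseteq\mathbb F^n\) is definable with parameters in \(\mathbb F\), then \(S\cap\mathbb R^n\) is definable in \(\mathcal R\) (Marker and Steinhorn, 1994).

### C.2 Realizing All Patterns at One Location

Call an affine function *upward* if its coefficient of \(x_d\) is positive. A pattern is upward if it arises from such a function.

Say that an architecture *clears intrusion \(r\)* if, on every dataset, some \(\theta\) gives output intrusion zero to all classes of input intrusion at most \(r\). Guaranteeing gain \(r\) implies this property. Both assertions of Theorem 3.5 follow once we prove the width bound for architectures that clear intrusion \(r\).

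**Lemma C.1.** Suppose \(d\ge2\) and \(F\) clears intrusion \(r\). For every finite nonempty \(Y\subset\mathbb R^d\), there are a parameter \(\theta\) and an affine map \(T:\mathbb R^d\to\mathbb R^d\) such that \(F_\theta\circ T\) realizes every upward \(r\)-pattern on \(Y\).

*Proof.* A constant readout realizes the empty pattern. Let \(q\) be the number of nonempty upward patterns, and fix an upward function \(\ell_P\) for each such pattern \(P\).

Take distinct unit vectors \(c_1,\dots,c_N\), and orthogonal matrices \(O_i\) with last column \(c_i\). Define
\[
T_i(x):=c_i+O_i(\varepsilon x_1,\dots,\varepsilon x_{d-1},\varepsilon^2x_d)^\top.
\]
Suppose \(y=0\), or \(y\in T_j(Y)\) with \(j\ne i\). For small \(\varepsilon\), the last coordinate of \(T_i^{-1}y\) is at most \(-c\,\varepsilon^{-2}\) for some \(c>0\), while the others are \(O(\varepsilon^{-1})\). We can therefore fix \(\varepsilon\) so that every \(\ell_P\circ T_i^{-1}\) is negative at all such \(y\). We also require that the sets \(T_i(Y)\) be disjoint and avoid the origin.

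Each sequence \((P_1,\dots,P_N)\) of nonempty upward patterns defines a dataset. Its first \(N\) classes are \(T_i(P_i)\). Its last class contains the origin and the remaining points of \(\bigcup_iT_i(Y)\). Each of the first \(N\) classes has intrusion at most \(r\), as witnessed by a slight shift of \(\ell_{P_i}\circ T_i^{-1}\). Hence there is a \(\theta\) such that \(F_\theta\circ T_i\) realizes \(P_i\) for every \(i\).

For fixed \(P\), the relation "\(F_\theta\circ T\) realizes \(P\)" is definable in \((\theta,T)\). By (F2), the set
\[
S(\theta):=\{(i,P):F_\theta\circ T_i\text{ realizes }P\}
\]
takes at most \((N+1)^v\) values, where \(v\) is independent of \(N\) and \(\varepsilon\).

If the lemma fails, each \(S(\theta)\) omits at least one pattern at every index \(i\). It then accounts for at most \((q-1)^N\) sequences. Thus \(q^N\le(N+1)^v(q-1)^N\), which is false for large \(N\). ∎

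### C.3 The Limit Representation

Given an elementary extension \(\mathbb F\) of \(\mathcal R\), call a function \(\mathbb R^n\to\mathbb F\) *tame* if it is the restriction of a function definable with parameters in \(\mathbb F\).

**Lemma C.2.** Suppose \(d\ge2\) and an architecture of final width \(h\) clears intrusion \(r\). Then there are an elementary extension \(\mathbb F\) and an \(\mathbb F\)-vector space \(V\) of tame functions on \(\mathbb R^d\), with \(1\in V\) and \(\dim V\le h+1\), that has the following property.

**(P)** For every upward \(\ell\) and every \(R\subset\mathbb R^d\) with \(|R|\le r\), some \(f\in V\) is positive on \(\{\ell>0\}\setminus R\) and negative at all other real points.

*Proof.* Introduce unknowns for \(\theta\), for an affine map \(T\), and for one readout vector \(a_{\ell,R}\) per pair \((\ell,R)\). For each real \(x\), impose on \(a_{\ell,R}^\top(1,F_\theta(Tx))\) the sign required by (P).

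Lemma C.1 satisfies any finite collection of these conditions in \(\mathcal R\). By the compactness theorem, all of them hold simultaneously in some elementary extension \(\mathbb F\). Let \(V\) be spanned by \(1\) and the coordinates of \(F_\theta\circ T\). ∎

## D Structure of Limit Representations

Throughout this appendix, \(V\) is any finite-dimensional \(\mathbb F\)-space of tame functions on \(\mathbb R^d\) that contains \(1\).

### D.1 Scales and Frames

An element \(a\in\mathbb F\) is *finite* if \(|a|\) is bounded by an integer. Its *standard part* \(\operatorname{st}(a)\) is then the real number infinitely close to it. For other elements, set \(\operatorname{st}(a)=\pm\infty\). For \(b\ne0\), write \(a\ll b\) if \(\operatorname{st}(a/b)=0\), and \(a\asymp b\) if \(\operatorname{st}(a/b)\) is finite and nonzero.

Tame functions are closed under arithmetic, with the convention \(a/0=0\), and under definable real substitutions. By (F3), their zero sets and sign sets are definable. Applying (F3) to \(\{(x,y):\varphi(x)>y\}\) shows that \(\operatorname{st}\varphi\) is definable for every tame \(\varphi\).

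A nowhere-zero tame function \(\varphi\) is *flat* on a set if \(\varphi(x)\asymp\varphi(x')\) for all \(x,x'\) in the set. It is *steep* on a ball \(U\) if it is flat on no ball inside \(U\). For a steep function, each set \(\{x\in U:\varphi(x)\asymp c\}\) is nowhere dense by (F1). The basic example is \(e^{Lx_1}\) with \(L\) infinite.

**Definition D.1 (Frame).** A *frame* on a ball \(U\) consists of finitely many *groups* \(\gamma\). Each group has a tame scale \(\tau_\gamma\), positive on \(U\), and a nonempty finite list of functions \(g_{\gamma,i}\in V\). We require:

1. For each \(\gamma\), the functions \(b_{\gamma,i}:=\operatorname{st}(g_{\gamma,i}/\tau_\gamma)\) are finite, real analytic, and linearly independent on \(U\). Their real span is denoted by \(G_\gamma\).
2. For \(\gamma\ne\gamma'\), the ratio \(\tau_{\gamma'}/\tau_\gamma\) is steep on \(U\).

The *size* of the frame is \(\sum_\gamma\dim G_\gamma\).

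By analyticity, a frame restricts to a frame of the same size on every smaller ball.

Consider a nontrivial combination \(f=\sum_{\gamma,i}c_{\gamma,i}g_{\gamma,i}\) over \(\mathbb F\). Put \(c_\gamma:=\max_i|c_{\gamma,i}|\), and discard the groups with \(c_\gamma=0\). For every \(x\in U\),
\[
f(x)=\sum_\gamma c_\gamma\tau_\gamma(x)\bigl(b_\gamma(x)+\epsilon_\gamma(x)\bigr),
\qquad
b_\gamma:=\sum_i\operatorname{st}\Bigl(\frac{c_{\gamma,i}}{c_\gamma}\Bigr)b_{\gamma,i}\in G_\gamma\setminus\{0\}, \tag{5}
\]
where \(\epsilon_\gamma(x)\ll1\). Say that \(\gamma\) *dominates at \(x\)* if \(c_{\gamma'}\tau_{\gamma'}(x)\ll c_\gamma\tau_\gamma(x)\) for all \(\gamma'\ne\gamma\). In that case,
\[
\operatorname{st}\frac{f(x)}{c_\gamma\tau_\gamma(x)}=b_\gamma(x). \tag{6}
\]

Outside a nowhere dense set, some group \(\gamma\) dominates and \(b_\gamma(x)\ne0\), so \(f(x)\ne0\). The functions of a frame are therefore linearly independent over \(\mathbb F\) on every ball inside \(U\). In particular, **the size of a frame is at most \(\dim V\).**

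### D.2 Ordering the Scales

**Lemma D.2.** Given a frame, we can shrink \(U\), choose a nonempty open convex cone \(\mathcal C\not\ni0\), and order the groups linearly so that the following holds. Write \(x\prec x'\) when \(x,x'\in U\) and \(x'-x\in\mathcal C\). Then
\[
x\prec x',\quad\gamma<\gamma'\qquad\Longrightarrow\qquad
\frac{\tau_{\gamma'}(x)}{\tau_\gamma(x)}\ll\frac{\tau_{\gamma'}(x')}{\tau_\gamma(x')}. \tag{7}
\]

*Proof.* For \(x\in U\), \(e\ne0\), and small \(s>0\), record the following for each ratio \(\chi\) of two distinct scales: whether \(\chi(x+se)/\chi(x)\) is infinite, infinitesimal, or neither. The record is definable in \((x,e,s)\) and takes finitely many values.

For fixed \((x,e)\), o-minimality makes the record constant on an interval \(0<s<s_0(x,e)\). Taking the largest such \(s_0\le1\) makes \(s_0\) definable. By (F1), there is a product of balls \(U'\times\mathcal E\) on which this eventual record is the same and \(s_0\) is bounded below. We may assume that the closure of \(\mathcal E\) avoids \(0\).

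The value "neither" does not occur in this record. If it did, then for fixed \(x\) and small \(s\), the ratio \(\chi\) would be flat on the ball \(x+s\mathcal E\).

Declare \(\gamma<\gamma'\) when the record for \(\tau_{\gamma'}/\tau_\gamma\) is "infinite". This is a linear order. Take \(\mathcal C:=\{se:s>0,\ e\in\mathcal E\}\), and let \(U\) be a sufficiently small ball inside \(U'\). ∎

### D.3 Frames Capture the Whole Space

The next proposition is the central step. It rules out the possibility that successive cancellations keep exposing functions that no frame describes.

**Proposition D.3.** On some ball \(U\), there is a frame whose functions span the restriction of \(V\) to \(U\).

*Proof.* The constant \(1\) forms a frame. Among all frames on all balls, take one of the largest size \(n\), and list its functions as \(g_1,\dots,g_n\). Shrink its ball \(U\) so that (7) holds.

We use the following terminology. Let \(G\) be a finite-dimensional space of definable analytic functions on a ball or a product of balls. A tame function \(\varphi\) *has a profile in \(G\)* on an open set \(O\) if, for some \(c\in\mathbb F\setminus\{0\}\), the function \(\operatorname{st}(\varphi/c)\) has no zero on \(O\) and agrees there with a member of \(G\). Two observations will be used.

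- The set of points \(p\) near which \(\varphi\) has a profile in \(G\) is open and definable, because we may take \(c=\varphi(p)\).
- If this holds near every point of a connected open set, it holds on the whole set. Indeed, \(\varphi\) is locally flat and hence flat. For one fixed \(c\), the local members of \(G\) then coincide by analyticity.

**Step 1: Every function has a profile somewhere.** Suppose \(f\in V\) has no zero on a ball \(U'\subseteq U\). We claim that some \(f/\tau_\gamma\) has a profile in \(G_\gamma\) on a ball inside \(U'\).

Suppose all the ratios \(f/\tau_\gamma\) were steep on \(U'\). On a ball where \(f\) has constant sign, we could add a new group with function \(f\) and scale \(|f|\). This contradicts maximality.

Hence some \(f/\tau_\gamma\) is flat on a smaller ball. Let \(c\) be one of its values there. By (F1), the nowhere-zero function \(\operatorname{st}(f/(c\tau_\gamma))\) is analytic on a still smaller ball. If it did not belong to \(G_\gamma\) there, we could add \(f/c\) to the group \(\gamma\), again contradicting maximality. This proves the claim.

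**Step 2: A determinant.** Fix \(f\in V\), and define on \(U^{n+1}\)
\[
W(x_0,\dots,x_n):=\det\bigl[f(x_j),\,g_1(x_j),\dots,g_n(x_j)\bigr]_{j=0}^{n}.
\]
Suppose \(W\) vanishes on a product of balls \(U_0\times\dots\times U_n\). The \(g_i\) are independent on every ball, so we can choose \(x_j\in U_j\), for \(j\ge1\), with \(\det[g_i(x_j)]\ne0\). Expanding \(W\) along its first row shows that \(f\) lies in the span of the \(g_i\) on \(U_0\).

Repeating this for each member of a basis of \(V\), on successively smaller balls, proves the proposition. It therefore suffices to derive a contradiction when the zero set of \(W\) has empty interior. In that case the zero set is nowhere dense.

**Step 3: Finitely many profiles describe \(W\).** For a sequence of groups \(w=(w_0,\dots,w_n)\), set
\[
W_w:=\frac{W}{\prod_j\tau_{w_j}(x_j)},\qquad G_w:=G_{w_0}\otimes\dots\otimes G_{w_n}.
\]
Let \(E_w\) be the set of points near which \(W_w\) has a profile in \(G_w\). We show that \(\bigcup_wE_w\) is dense in \(U^{n+1}\).

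Take any product of balls \(O\) on which \(W\ne0\), and fix a position \(j\). As a function of \(x_j\) alone, \(W\) belongs to \(V\). For each group \(\gamma\), consider the points of \(O\) at which \(W/\tau_\gamma(x_j)\), as a function of \(x_j\) alone, locally has a profile in \(G_\gamma\). These finitely many sets are definable, and Step 1 shows that their union is dense in \(O\). One of them therefore contains a product of balls. Call its group \(w_j\), and shrink \(O\) to that product.

After doing this for every \(j\), the function \(W_w\) is flat in each variable separately on \(O\). Changing one variable at a time shows that it is flat on \(O\). For a value \(c\) of \(W_w\) on \(O\), the function \(\operatorname{st}(W_w/c)\) belongs to \(G_{w_j}\) in each variable \(x_j\) separately. Interpolating in one variable at a time shows that it belongs to \(G_w\). Thus \(O\subseteq E_w\), which proves density.

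By (F1), the sets \(E_w\) have finitely many connected components in total. On each component, \(W_w\) has a single profile.

**Step 4: A homogeneous chain.** Chains \(y_1\prec\dots\prec y_M\) form a nonempty open subset of \(U^M\). By Step 3, we can choose a chain whose increasing \((n+1)\)-tuples all lie in \(\bigcup_wE_w\). Color each such tuple by a sequence \(w\) and a component of \(E_w\) that contains it.

For large \(M\), Ramsey's theorem gives a chain \(y_0\prec\dots\prec y_{n+2}\) whose increasing \((n+1)\)-tuples all lie in one component \(E\) of one set \(E_w\). On \(E\), we have
\[
\operatorname{st}\frac{W(x_0,\dots,x_n)}{c\prod_j\tau_{w_j}(x_j)}=C(x_0,\dots,x_n)\ne0 \tag{8}
\]
for a fixed \(c\in\mathbb F\) and a fixed tensor \(C\in G_w\). Since \(E\) is open, all these tuples stay in \(E\) when the \(y_i\) move slightly.

**Step 5: The Plücker relation.** Fix adjacent positions \(j\) and \(j+1\). Put \(y_0,\dots,y_{j-1}\) in the earlier positions and \(y_{j+4},\dots,y_{n+2}\) in the later ones. Write \((u_1,u_2,u_3,u_4):=(y_j,\dots,y_{j+3})\). For \(a<b\), let \(p_{ab}\) be the value of \(W\) with \(u_a,u_b\) in positions \(j,j+1\). The three-term Plücker identity gives
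\[
p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}=0. \tag{9}
\]

*Suppose \(w_j>w_{j+1}\).* Put \(\chi:=\tau_{w_{j+1}}/\tau_{w_j}\). By (8), after removing a common factor, the three products in (9) have the orders of magnitude
\[
\chi(u_2)\chi(u_4),\qquad\chi(u_3)\chi(u_4),\qquad\chi(u_3)\chi(u_4).
\]
By (7), \(\chi(u_3)\ll\chi(u_2)\). The first product cannot cancel, which contradicts (9). Hence \(w_0\le\dots\le w_n\).

*Suppose \(w_j=w_{j+1}=\gamma\).* All three products now have the same scale. Taking standard parts in (9) gives
\[
\beta(v_1,v_2)\beta(v_3,v_4)-\beta(v_1,v_3)\beta(v_2,v_4)+\beta(v_1,v_4)\beta(v_2,v_3)=0. \tag{10}
\]
Here \(v_a:=(b_{\gamma,i}(u_a))_i\), and \(\beta\) is the bilinear form obtained from \(C\) by fixing the other positions.

The left side of (10) is linear in each \(v_a\). As \(u_a\) ranges over a small ball, \(v_a\) spans \(\mathbb R^{\dim G_\gamma}\). Thus (10) holds for arbitrary vectors. Setting all four equal to \(v\) gives \(\beta(v,v)^2=0\). The other points may also vary over small balls, so the tensor \(C\) is alternating in positions \(j\) and \(j+1\).

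Each group therefore occupies consecutive positions of \(w\), and the nonzero tensor \(C\) is alternating in those positions. A group \(\gamma\) can then occupy at most \(\dim G_\gamma\) positions. This gives
\[
n+1\le\sum_\gamma\dim G_\gamma=n,
\]
the required contradiction. ∎

## E Proof of the Necessary Width

### E.1 Analytic Functions Vanishing on Hyperplanes

Write \(J_xb:=(b(x),\nabla b(x))\in\mathbb R^{d+1}\).

**Lemma E.1.** Let \(G\) be a finite-dimensional space of real analytic functions on a ball \(U\subset\mathbb R^d\). Suppose there is a nonempty open family of hyperplanes meeting \(U\) such that, for each member \(H\), some nonzero \(b\in G\) vanishes on \(H\cap U\). Then \(J_x:G\to\mathbb R^{d+1}\) is surjective for some \(x\in U\).

*Proof.* Suppose the rank of \(J_x\) is at most \(d\) everywhere. The points where this rank is maximal and some member of \(G\) is nonzero form a dense open set. Choose such a point \(x\) on a hyperplane of the family.

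The rank is constant near \(x\). Hence there are an analytic vector field \(\xi\) and an analytic function \(\mu\), not both zero at \(x\), such that near \(x\)
\[
\xi^\top\nabla b=\mu b\qquad\text{for all }b\in G.
\]
Some \(b(x)\) is nonzero, so \(\xi(x)\ne0\). Tilt the hyperplane slightly about \(x\), within the family, to make it transverse to \(\xi(x)\).

A function \(b\in G\) that vanishes on this hyperplane satisfies a homogeneous linear differential equation along each integral curve of \(\xi\). It therefore vanishes near \(x\), and by analyticity on all of \(U\). This contradicts the hypothesis. ∎

### E.2 Counting the Cost of Each Recovery

*Proof of Theorem 3.5.* Suppose the architecture clears intrusion \(r\), and take \(V\) from Lemma C.2. By Proposition D.3 and Lemma D.2, there is a frame that spans \(V\) on a ball \(U\) and satisfies (7). Let \(g\) be its number of groups.

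**The configuration.** Since \(d\ge2\), the cone \(\mathcal C\) contains a vector \(e\) that is not parallel to the \(x_d\)-axis. Choose a hyperplane \(H_0\) through the center of \(U\) that is parallel to \(e\) and is the zero set of an upward function.

On a line in \(H_0\) with direction \(e\), choose a chain in \(U\) of the form
\[
S_0\prec z_1\prec S_1\prec z_2\prec\dots\prec z_r\prec S_r, \tag{11}
\]
where each \(S_i\) is itself a chain of \(g+1\) points.

Move the \(z_i\) slightly to the positive side of \(H_0\), preserving (11). We also require the following genericity. For every group \(\gamma\) and every \(Z\subseteq\{z_1,\dots,z_r\}\), the map \(b\mapsto(J_zb)_{z\in Z}\) on \(G_\gamma\) has the largest rank possible for \(|Z|\) points of \(U\). By analyticity, this is a dense open condition. Fix these points, and put \(R:=\{z_1,\dots,z_r\}\).

Let \(H\) be any hyperplane sufficiently close to \(H_0\). The \(z_i\) remain on its positive side. Projecting the points of each \(S_i\) onto \(H\) along the \(x_d\)-axis preserves (11). Take \(f\in V\) from (P) for \(H\) and \(R\), and expand it as in (5).

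**The dominant group is monotone.** Let \(\gamma(x)\) be a group that maximizes \(c_\gamma\tau_\gamma(x)\). Property (7) has two consequences:

- If \(x\prec x'\), then \(\gamma(x)\le\gamma(x')\).
- If \(p\prec x\prec p'\) and \(\gamma(p)=\gamma(p')=\gamma\), then \(\gamma\) dominates at \(x\). To see this, compare with \(p\) for the smaller groups and with \(p'\) for the larger groups.

Each \(S_i\) has \(g+1\) points, so it contains points \(p_i\prec p_i'\) with the same group \(\gamma_i\). We have \(\gamma_0\le\dots\le\gamma_r\).

**Preservation forces a zero hyperplane.** The group \(\gamma_i\) dominates on the open set \(\{x:p_i\prec x\prec p_i'\}\). This set contains the midpoint of \(p_i\) and \(p_i'\), which lies in \(H\). By (6) and (P), \(b_{\gamma_i}\) is nonnegative on one side of \(H\) there and nonpositive on the other. It thus vanishes on an open piece of \(H\), and hence on all of \(H\cap U\).

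**Recovery forces a new group or a double zero.** Suppose \(\gamma_{i-1}=\gamma_i=\gamma\). Then \(\gamma\) dominates near \(z_i\). By (6) and (P), \(b_\gamma\ge0\) on a punctured neighborhood of \(z_i\), and \(b_\gamma(z_i)\le0\). Therefore \(J_{z_i}b_\gamma=0\).

**Fixing the sequence of groups.** The sequence \((\gamma_0,\dots,\gamma_r)\) may depend on \(H\), but it takes finitely many values. One value therefore occurs for a set of hyperplanes that is dense in some nonempty open family \(\mathcal H\). Fix this value.

Suppose a group \(\gamma\) occurs \(\nu_\gamma\ge1\) times in the sequence. Its occurrences are consecutive. Let \(y_1,\dots,y_{\nu_\gamma-1}\) be the points \(z_i\) that lie between them, and define
\[
G^j:=\{b\in G_\gamma:J_{y_1}b=\dots=J_{y_j}b=0\},\qquad0\le j\le\nu_\gamma-1.
\]
For a dense set of \(H\in\mathcal H\), some nonzero member of \(G^{\nu_\gamma-1}\) vanishes on \(H\cap U\). Normalizing and passing to limits in this finite-dimensional space extends the statement to every \(H\in\mathcal H\). Each \(G^j\) contains \(G^{\nu_\gamma-1}\), so Lemma E.1 applies to each \(G^j\).

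**The dimension count.** Let \(e_j\) be the largest rank of \(b\mapsto(J_{x_1}b,\dots,J_{x_j}b)\) on \(G_\gamma\), over all \(x_1,\dots,x_j\in U\), with \(e_0=0\). By our choice of the \(z_i\), the points \(y_1,\dots,y_j\) attain this rank. Lemma E.1 gives a point \(x\) at which \(J_x\) is surjective on their kernel \(G^j\). Hence
\[
e_{j+1}\ge e_j+d+1\qquad(0\le j\le\nu_\gamma-1),
\]
and so \(\dim G_\gamma\ge\nu_\gamma(d+1)\). Since \(\sum_\gamma\nu_\gamma=r+1\),
\[
h+1\;\ge\;\dim V\;\ge\;\sum_\gamma\dim G_\gamma\;\ge\;(r+1)(d+1).
\]
This is the bound \(h\ge(r+1)d+r\). ∎

## F Proof of the ReLU Bounds

**Upper bound for one stage.** Take \(t\), \(\ell_k\), and \(R_k\) as in Appendix B.3. Choose \(\eta>0\) smaller than every gap between values of \(t\) on \(X\). For \(z\in X\), the function
\[
\Lambda_z:=\max\{0,\,1-|t-t(z)|/\eta\}
\]
is a combination of three ReLUs. It equals \(1\) at \(z\) and \(0\) on the rest of \(X\). For small \(\delta>0\) and large \(M\), the readout
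\[
\operatorname{ReLU}(\ell_k)-\delta-M\sum_{z\in R_k}\Lambda_z
\]
achieves (2) for class \(k\). In total, at most \(K(3r+1)\) neurons are used.

**Lower bound for one stage.** Choose \(K-1\) edges of a strictly convex polygon in a plane of \(\mathbb R^d\). In the relative interior of the \(k\)-th edge, place \(r+1\) points of class \(A_k\). Between each consecutive pair, place one point of class \(A_K\). For \(k<K\), the outer closed halfspace along that edge shows that \(m(A_k,B_k)\le r\). Thus (2) requires output intrusion zero for these classes.

There are \((K-1)r\) segments joining consecutive target points. If the stage is affine on one of them, the image of the competitor lies between the images of two targets and cannot be excluded. Each segment must therefore contain a strict sign change of some pre-activation. An affine function changes sign at most twice around a convex polygon. Hence \(2h\ge(K-1)r\).

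**Arbitrary fixed depth.** For a fixed ReLU architecture, there is a number \(q\) such that its restriction to any line has at most \(q\) affine pieces, whatever the weights. Suppose it guarantees gain \(1\). Apply Lemma C.1 to a set \(Y\) of \(2q+1\) collinear points.

Three points of \(Y\) lie in one affine piece of the resulting map \(F_\theta\circ T\). Let \(z\) be the middle one. The set \(Y\setminus\{z\}\) is an upward \(1\)-pattern. It cannot be realized, because the image of \(z\) is a convex combination of the images of the other two points. This contradicts Lemma C.1. ∎
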